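\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\Ltwo}{\boldsymbol{\rm L}_{2}}
\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}

\begin{document}
\begin{frontmatter}

\title{Necessary and sufficient conditions for output consensus of strongly coupled heterogeneous output-feedback passive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study undirected, diffusively coupled networks of non-identical subsystems that are well-posed and incrementally output-feedback passive with index $\gamma<0$. Heterogeneity is measured by an angle $\theta$ between the consensus direction and the inputs that make all outputs equal. We prove that the disagreement obeys an $\Ltwo$ bound of order $1/k$ in the coupling gain $k$ if and only if $\theta<\pi/2$. Every graph with $\gamma+\lambda_2\cos^2\theta>0$ then has a finite consensus gain, and this threshold is sharp. Two further results concern strictly semi-passive systems of relative degree one, with contracting internal dynamics and a mismatch of at most linear growth. If the systems are analytic, the consensus gain either decays like $1/\lambda_2$ or is bounded away from zero over all graphs. If the blended dynamics has a hyperbolic chain recurrent set, strong coupling gives global asymptotic consensus if and only if the mismatch vanishes on its equilibria and periodic orbits.
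\end{abstract}

\end{frontmatter}

\section{Introduction}
Passivity allows consensus to be certified from one property of the subsystems and one property of the graph, see, e.g., \cite{chopra,stan}. For identical subsystems that are incrementally output-feedback passive (OFP) with index $\gamma$, \cite{scardovi} showed that $\gamma+\lambda_2>0$ suffices, where $\lambda_2$ is the algebraic connectivity. \cite{su24} asked how this condition changes when the subsystems differ, and gave a sufficient condition based on a passivity inequality between neighbours. That inequality leaves little room for heterogeneity: two well-posed linear operators that satisfy it are equal (Remark~\ref{rem:source}). The relaxed inequalities of \cite{su25,su26} admit different dynamics and again give sufficient conditions.

The underlying question is which differences between subsystems can be overcome by connectivity. For linear subsystems there are frequency-domain results \citep{lestas,min}, and an internal model principle that is necessary and sufficient when dynamic couplings are allowed \citep{wieland11}. For nonlinear subsystems, a common internal model is necessary \citep{wieland13}, and it can be enforced by local regulators \citep{isidori}.

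Static coupling of high gain has been analysed through the averaged, or blended, dynamics \citep{panteley,lee}. The closest result to ours is Theorem~3 of \cite{lee}. It gives asymptotic consensus if the subsystems agree on a locally exponentially stable compact attractor of the blended dynamics. It applies to compact subsets of the domain of attraction, with a gain that depends on the subset. To our knowledge, no necessary and sufficient input-output condition has been given for statically coupled nonlinear subsystems.

This work makes three contributions. 1) For well-posed incrementally OFP operators, we define a heterogeneity angle $\theta$ and prove that an $\Ltwo$ disagreement bound of order $1/k$ in the coupling gain holds if and only if $\theta<\pi/2$. The classical condition becomes
\[
\gamma+\lambda_2\cos^2\theta>0,
\]
which is sharp. Neither boundedness of the outputs nor an attractor is assumed. 2) For analytic state-space systems in the class of Assumption~\ref{ass:2}, we prove a dichotomy: either the consensus gain is of exact order $1/\lambda_2$, or no graph and no choice of weights brings it below a positive constant. 3) For smooth systems in that class whose blended dynamics has a hyperbolic chain recurrent set, we prove an internal model principle that is necessary and sufficient for global asymptotic consensus under strong coupling. Saddles, coexisting attractors and chaotic hyperbolic sets are allowed.

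\section{Preliminaries}
\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $|\cdot|$. Let $\Ltwoe$ be the space of signals that are square integrable on every $[0,T]$, and let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ be the inner product and norm of $\Ltwo[0,T]$. We omit $T$ within proofs. A causal operator on $\Ltwoe$ also acts on each $\Ltwo[0,T]$.

For $Y={\rm col}(y_1,\dots,y_n)$ with $y_i(t)\in\mathbb R^m$, put
\[
\bar y=\frac1n\sum_i y_i,\qquad \bar Y=\mathbf 1_n\otimes\bar y,\qquad \tilde Y=Y-\bar Y,
\]
and likewise for other stacked signals. The components $\bar Y$ and $\tilde Y$ are orthogonal. We call $Y$ \emph{common} if $\tilde Y=0$. The letter $C$ denotes a constant that may change from line to line.

\subsection{Graph Theory}
All graphs have $n\ge2$ nodes and are undirected and connected, with edge weights $\alpha_{ij}=\alpha_{ji}>0$. The weighted Laplacian acts by $(LY)_i=\sum_j\alpha_{ij}(y_i-y_j)$, and $\lambda_2=\lambda_2(L)$ is its smallest positive eigenvalue. Thus $LY$ has zero mean, and
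\[
\langle Y,LY\rangle_T\ge\lambda_2\|\tilde Y\|_T^2,\qquad \|LY\|_T\ge\lambda_2\|\tilde Y\|_T .
\]

\subsection{Passivity}
A causal operator $H$ on $\Ltwoe$ is \emph{$\gamma$-incrementally OFP} if
\begin{equation}\label{eq:ofp}
\langle Hu-Hv,u-v\rangle_T\ge\gamma\|Hu-Hv\|_T^2
\end{equation}
for all $u,v,T$. There is no bias in \eqref{eq:ofp}, since both responses start from the same state. Other initial states are treated in Remark~\ref{rem:ext} and Lemma~\ref{lem:init}.

We use three facts about a monotone relation $A$ on a Hilbert space \citep[Chapter~II]{brezis}.
\begin{itemize}
\item[(M1)] For any $c>0$, $A$ is maximal monotone if and only if $A+cI$ is onto.
\item[(M2)] If $A$ is maximal and $B$ is bounded, linear and strongly monotone, then $A+B$ is onto.
\item[(M3)] If $A$ is maximal, $p_l\in Ay_l$, $y_l\to y$ strongly and $p_l\to p$ weakly, then $p\in Ay$.
\end{itemize}

\subsection*{Problem Formulation}
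The network is
\begin{equation}\label{eq:net}
y_i=H_iu_i,\quad i=1,\dots,n,\qquad U=W-LY,
\end{equation}
where $W$ contains references and disturbances.

\begin{assum}\label{ass:1}
There is $\gamma=-c<0$ such that each $H_i$ is $\gamma$-incrementally OFP and is well-posed, meaning that $I+2cH_i$ maps $\Ltwo[0,T]$ onto itself for every $T$.
\end{assum}

Subsystems with a nonnegative index are covered by taking $c$ arbitrarily small. By (M1), the relation
\begin{equation}\label{eq:A}
A=\{(Y,U+cY):y_i=H_iu_i\text{ for all }i\}
\end{equation}
is maximal monotone on $\Ltwo[0,T]$.

The \emph{consensus gain} $\rho(L)\in[0,\infty]$ is the infimum of those $\rho$ for which there is $\varepsilon\ge0$ with
\begin{equation}\label{eq:gain}
\|\tilde Y\|_T\le\rho\|W\|_T+\varepsilon .
\end{equation}
Here and below, such bounds are required for every $T$ and every solution of \eqref{eq:net} on $[0,T]$. Our aim is to determine when strong coupling makes the disagreement small, and how much connectivity is needed.

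\begin{rem}\label{rem:source}
\cite{su24} assume that neighbours satisfy
\begin{equation}\label{eq:cross}
\langle H_iu-H_jv,u-v\rangle_T\ge\gamma_{ij}\|H_iu-H_jv\|_T^2+\beta_{ij},
\end{equation}
and bound $\tilde Y$ by $\tilde W$ alone. Drive both subsystems by the same $r$ through the feedback $u=r-\kappa y$, where $\kappa>-\gamma_{ij}$. Then \eqref{eq:cross} gives $(\kappa+\gamma_{ij})\|y_i-y_j\|_T^2\le-\beta_{ij}$ for every $r$. For well-posed linear operators, scaling $r$ shows that $H_i=H_j$. Similarly, a bound by $\tilde W$ alone in a well-posed linear network forces $\tilde Y=0$ for common inputs, so all the $H_i$ are equal. This is why the whole of $W$ appears in \eqref{eq:gain}.
\end{rem}

\section{Main Results}
\subsection{An Input-Output Condition}
Call $(V,s)$ a \emph{synchronising pair} on $[0,T]$ if
\[
H_1v_1=\dots=H_nv_n=s\quad\text{on }[0,T].
\]
Diffusive coupling can supply the component $\tilde V$ of these inputs, but not $\bar V$. Our index compares the two.

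\begin{defn}\label{def:angle}
A number $h\ge0$ is \emph{admissible} if there is $b\ge0$ such that, for every $T$ and every $r\in\Ltwo[0,T]$, some synchronising pair satisfies
\begin{equation}\label{eq:angle}
\bar v+2cs=r,\qquad \|\tilde V\|_T\le h\|\bar V\|_T+b .
\end{equation}
The \emph{heterogeneity angle} $\theta$ is the infimum of $\arctan h$ over admissible $h$. If there is no admissible $h$, then $\theta=\pi/2$.
\end{defn}

The signal $r$ only labels the pairs. Indeed, if two pairs have the same $r$, summing \eqref{eq:ofp} gives $-2c\|s-s'\|_T^2\ge-c\|s-s'\|_T^2$, so they have the same $s$ and $\bar v$. We call the subsystems \emph{compatible} if every $r$ occurs. By (M1), neither compatibility nor $\theta$ depends on the choice of $c$.

For compatible and injective $H_i$, the angle $\theta$ is thus the limiting half-opening of a cone around the consensus direction that contains all synchronising inputs, up to a bounded error. It does not involve the graph, and it is zero for identical subsystems. The inequality in \eqref{eq:angle} is a dynamic analogue of the strong growth condition in optimisation \citep{schmidt}.

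The first lemma compares a solution of the network with a suitably chosen synchronising pair.

\begin{lem}\label{lem:suff}
Let Assumption~\ref{ass:1} hold, let $h$ be admissible with constant $b$, and suppose $\sigma:=\lambda_2-c(1+h^2)>0$. Then
\begin{equation}\label{eq:bound}
\sigma\|\tilde Y\|_T\le\|\tilde W\|_T+h\|\bar W\|_T+b .
\end{equation}
\end{lem}
\begin{pf}
Take a pair satisfying \eqref{eq:angle} with $r=\bar w+2c\bar y$. Put $S=\mathbf 1_n\otimes s$ and $Z=\bar Y-S$. Then $\bar V=\bar W+2cZ$, and we have the orthogonal decompositions
\[
Y-S=\tilde Y+Z,\qquad U-V=(\tilde W-LY-\tilde V)-2cZ .
\]
Summing \eqref{eq:ofp} over the subsystems yields
\[
\langle\tilde Y,\tilde W-LY-\tilde V\rangle-2c\|Z\|^2\ge-c\|\tilde Y\|^2-c\|Z\|^2 .
\]
Since $\|\tilde V\|\le h\|\bar W\|+2ch\|Z\|+b$, it follows that
\begin{align*}
&(\lambda_2-c)\|\tilde Y\|^2+c\|Z\|^2\\
&\quad\le\|\tilde Y\|\big(\|\tilde W\|+h\|\bar W\|+b\big)+2ch\|\tilde Y\|\|Z\| .
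\end{align*}
The last term is at most $c\|Z\|^2+ch^2\|\tilde Y\|^2$, which proves \eqref{eq:bound}.\hfill$\qed$
\end{pf}

The second lemma recovers the synchronising pairs as limits of network solutions. Its use of a Cauchy estimate and a weak limit follows the perturbation method of \cite{bcp}.

\begin{lem}\label{lem:nec}
Let Assumption~\ref{ass:1} hold, and let $L_l$ be Laplacians with $\lambda_2(L_l)\to\infty$. Suppose there are $h,b\ge0$ such that
\[
\|L_lY\|_T\le h\|W\|_T+b
\]
for all $l$ and all solutions with Laplacian $L_l$ and common input. Then $h$ is admissible.
\end{lem}
\begin{pf}
Fix $T$ and $r$, and put $R=\mathbf 1_n\otimes r$. For large $l$, the operator $B_lY=L_lY+2c\bar Y-cY$ is strongly monotone. By (M2) there is $Y_l$ with $R\in AY_l+B_lY_l$. By \eqref{eq:A}, $Y_l$ is a solution of \eqref{eq:net} with the common input $W_l=R-2c\bar Y_l$ and with $U_l=W_l-L_lY_l$.

Put $a_l=h\|W_l\|+b$. Then $\|L_lY_l\|\le a_l$ and $\|\tilde Y_l\|\le a_l/\lambda_2(L_l)$. Applying \eqref{eq:ofp} to the solutions $l$ and $p$ gives
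\begin{align*}
c\|\bar Y_l-\bar Y_p\|^2\le{}&c\|\tilde Y_l-\tilde Y_p\|^2\\
&+\|\tilde Y_l-\tilde Y_p\|\,\|L_lY_l-L_pY_p\| .
\end{align*}
If $\lambda_2(L_l),\lambda_2(L_p)\ge\Lambda\ge c$, the right-hand side is at most $2(a_l+a_p)^2/\Lambda$. Hence
\begin{equation}\label{eq:cauchy}
\|W_l-W_p\|\le\sqrt{8c/\Lambda}\,(a_l+a_p).
\end{equation}
Choose $\Lambda$ with $h\sqrt{8c/\Lambda}\le1/2$ and fix a large $p$. Then \eqref{eq:cauchy} shows that $W_l$, and so $a_l$, is bounded. Letting $\Lambda\to\infty$ in \eqref{eq:cauchy} now shows that $W_l$ is a Cauchy sequence.

Therefore $Y_l$ converges strongly to some $S=\mathbf 1_n\otimes s$, and a subsequence of $U_l$ converges weakly to some $V$. By (M3), $(V,s)$ is a synchronising pair. Moreover, $\bar V=\lim W_l=R-2cS$, and $\|\tilde V\|\le\lim a_l=h\|\bar V\|+b$.\hfill$\qed$
\end{pf}

\begin{thm}\label{thm:io}
Under Assumption~\ref{ass:1}, the following are equivalent.
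\begin{itemize}
\item[(i)] $\theta<\pi/2$.
\item[(ii)] There are a Laplacian $L_0$, gains $k_l\to\infty$ and constants $\rho,\varepsilon$ such that, for $L=k_lL_0$ and common inputs,
\[
\|\tilde Y\|_T\le(\rho\|W\|_T+\varepsilon)/k_l .
\]
\item[(iii)] There are constants $\lambda_0,\rho,\varepsilon$ such that, for every graph with $\lambda_2\ge\lambda_0$ and every input,
\[
\|\tilde Y\|_T\le(\rho\|W\|_T+\varepsilon)/\lambda_2 .
\]
\end{itemize}
In that case, every graph with $\gamma+\lambda_2\cos^2\theta>0$ satisfies
\begin{equation}\label{eq:main}
\rho(L)\le\frac{\cos\theta}{\gamma+\lambda_2\cos^2\theta}.
\end{equation}
If (iii) is restricted to common inputs, the infimum of the possible constants $\rho$ is exactly $\tan\theta$.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:suff}, (i) implies (iii) with $\lambda_0=2c(1+h^2)$. Clearly (iii) implies (ii). Under (ii) we have $\|k_lL_0Y\|\le|L_0|(\rho\|W\|+\varepsilon)$, so Lemma~\ref{lem:nec} gives (i).

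Since $\|\tilde W\|+h\|\bar W\|\le\sqrt{1+h^2}\,\|W\|$, letting $h\downarrow\tan\theta$ in \eqref{eq:bound} gives \eqref{eq:main}. For common inputs, \eqref{eq:bound} shows that every $\rho>\tan\theta$ is possible in (iii). Conversely, complete graphs with equal weights satisfy $LY=\lambda_2\tilde Y$, so every possible $\rho$ is admissible by Lemma~\ref{lem:nec}.\hfill$\qed$
\end{pf}

Statement (ii) says that the coupling signal $LY$ obeys a bound independent of the gain. If this is true on one graph, it is therefore true on every graph.

\begin{rem}\label{rem:ext}
Lemma~\ref{lem:suff} uses only that $LY$ has zero mean and that $\langle Y,LY\rangle_T\ge\lambda_2\|\tilde Y\|_T^2$. It holds for any nonlinear or time-varying coupling with these properties. Also, suppose each $H_i$ is replaced by an operator that satisfies \eqref{eq:cross} against $H_i$, with index $\gamma$ and bias $\beta_i\le0$. The same proof then adds $(\sum_i|\beta_i|/\sigma)^{1/2}$ to the bound on $\|\tilde Y\|_T$.
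\end{rem}

The angle can be estimated from gaps between neighbours. This gives a condition of the additive form sought by \cite{su24}.

\begin{cor}
Let Assumption~\ref{ass:1} hold for compatible subsystems. Suppose that for each edge there are $\delta_{ij},b_{ij}\ge0$ such that, for all $T$, $H_iu=H_jv$ on $[0,T]$ implies
\[
\|u-v\|_T^2\le\delta_{ij}(\|u\|_T^2+\|v\|_T^2)+b_{ij}.
\]
Put $\delta=\max_i\sum_j\alpha_{ij}\delta_{ij}$. If $\gamma-\delta+\lambda_2>0$, then $\rho(L)<\infty$.
\end{cor}
\begin{pf}
Every synchronising pair satisfies
\[
\lambda_2\|\tilde V\|^2\le\langle V,LV\rangle\le\delta(\|\tilde V\|^2+\|\bar V\|^2)+C .
\]
Thus $\tan^2\theta\le\delta/(\lambda_2-\delta)$, that is, $\lambda_2\cos^2\theta\ge\lambda_2-\delta$. Now apply \eqref{eq:main}.\hfill$\qed$
\end{pf}

\begin{exmp}
Let $J$ be the planar rotation by $\pi/2$. Consider the oscillators
\[
\dot y_i=\omega Jy_i+a_i(1-|y_i|^2)y_i+u_i,\qquad a_i>0,
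\]
started at a common point. They satisfy Assumption~\ref{ass:1} with $c=\max_ia_i$. With $q=(1-|s|^2)s$, the synchronising pairs are given by
\[
\dot s=\omega Js+\bar aq+\bar v,\qquad v_i-\bar v=(\bar a-a_i)q .
\]
The function $P=(1-|s|^2)^2/4$ satisfies $\dot P=-\bar a|q|^2-q^T\bar v$, so $\|q\|_T\le\|\bar v\|_T/\bar a+C$. Hence $\cos^2\theta\ge n\bar a^2/\sum_ia_i^2$, and the consensus gain is finite whenever
\[
\lambda_2>\frac{\sum_ia_i^2}{n\bar a^2}\,\max_ia_i .
\]
\end{exmp}

We next show that the threshold cannot be lowered in terms of $\gamma$, $\theta$ and $\lambda_2$.

\begin{prop}
Let $\gamma<0$, $0<\theta<\pi/2$ and $\lambda>0$ satisfy $\gamma+\lambda\cos^2\theta<0$. There are two scalar, strictly proper, minimum-phase linear time-invariant systems that satisfy Assumption~\ref{ass:1} with index $\gamma$, have angle $\theta$, and give $\rho(L)=\infty$ when $\lambda_2=\lambda$.
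\end{prop}
\begin{pf}
Put $h=\tan\theta$ and choose $g$ with $\lambda\cos^2\theta<g<\min\{c,\lambda\}$. Define
\[
p_N(q)=\frac1{\sigma_N}\sum_{l=0}^N\frac{(-1)^lq^{2l+1}}{2l+1},\qquad \sigma_N=\sum_{l=0}^N\frac1{2l+1}.
\]
The maximum of $|p_N|$ on the closed unit disc is $1$, and $p_N$ maps the segment $[0,\mathrm j]$ onto itself, fixing its endpoints. On the unit circle, ${\rm Re}(\sigma_Np_N)$ is a Fourier partial sum of a square wave, so it is bounded uniformly in $N$. As $\sigma_N\to\infty$, we can fix $N$ such that $h|{\rm Re}\,p_N|<\min\{1,c/g-1\}$ on the closed disc.

With Laplace variable $z$, put $\psi(z)=p_N\big(\frac{z-1}{z+1}\big)$ and
\[
H_\pm^{-1}=g(\epsilon z-1)(1\pm h\psi),\qquad\epsilon>0 .
\]
Since ${\rm Re}(1\pm h\psi)>0$ on the closed right half-plane and at infinity, the $H_\pm$ are minimum-phase and of relative degree one. Furthermore,
\begin{align*}
H_\pm^{-1}+c={}&g\epsilon(1\pm h\psi(\infty))z\\
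&+\big[c-g(1\pm h\psi)\pm g\epsilon hz(\psi-\psi(\infty))\big].
\end{align*}
The bracket is stable and proper, and has positive real part for small $\epsilon$. Thus Assumption~\ref{ass:1} holds. The synchronising pairs are $\bar v=g(\epsilon\dot s-s)$ and $v_\pm=(1\pm h\psi)\bar v$. Since $\|\psi\|_\infty=1$, the angle is $\theta$.

For the input $w_\pm=\pm w$, the transfer function from $w$ to $(y_+-y_-)/2$ is
\[
\big[\lambda+g(\epsilon z-1)(1-h^2\psi^2)\big]^{-1}.
\]
At $\epsilon=0$, the bracket vanishes where $\psi^2=(1-\lambda/g)/h^2$. This number lies in $(-1,0)$, so it is attained in the open right half-plane. By Hurwitz's theorem the zero persists for small $\epsilon>0$, and the network is unstable.\hfill$\qed$
\end{pf}

\subsection{State-Space Subsystems}
Theorem~\ref{thm:io} characterises consensus at the rate $1/k$. We now show that, for two classes of differential equations, much weaker forms of consensus already force $\theta<\pi/2$. Consider
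\begin{equation}\label{eq:ss}
\dot y_i=f_i(y_i,z_i)+u_i,\qquad\dot z_i=g_i(y_i,z_i),
\end{equation}
where $x_i=(y_i,z_i)$ and $F_i=(f_i,g_i)$ is smooth. The dimensions of the $z_i$ may differ.

For $\xi=(s,\zeta_1,\dots,\zeta_n)$, put $\bar f(\xi)=\frac1n\sum_if_i(s,\zeta_i)$. The \emph{blended dynamics} \citep{lee} with input $\bar v$ is
\begin{equation}\label{eq:blend}
\dot s=\bar f(\xi)+\bar v,\qquad\dot\zeta_i=g_i(s,\zeta_i).
\end{equation}
We write it as $\dot\xi=F(\xi)+B\bar v$. The \emph{mismatch} $M(\xi)$ is the stacked vector with components $f_i(s,\zeta_i)-\bar f(\xi)$.

\begin{assum}\label{ass:2}
There are $a,c,b_0>0$ such that, for all $i$, $x=(y,z)$, $x'=(y',z')$ and $\xi$,
\begin{align}
(x-x')^T(F_i(x)-F_i(x'))&\le c|y-y'|^2-a|z-z'|^2,\label{eq:a}\\
x^TF_i(x)&\le b_0-a|x|^2,\label{eq:b}\\
|M(\xi)|&\le b_0(1+|\xi|).\label{eq:c}
\end{align}
\end{assum}

Condition \eqref{eq:a} expresses incremental output-feedback passivity with contracting internal dynamics, and \eqref{eq:b} is strict semi-passivity. For example, FitzHugh--Nagumo neurons with a common cubic term satisfy the assumption after the $z_i$ are rescaled.

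Let $H_i$ be the operator defined by \eqref{eq:ss} with zero initial state. By \eqref{eq:a} and \eqref{eq:b}, these operators satisfy Assumption~\ref{ass:1} with $\gamma=-c$ and are compatible. Their synchronising pairs correspond to the solutions of \eqref{eq:blend} with $\xi(0)=0$, and
\[
\tilde V=-M(\xi).
\]
Hence $\tan\theta$ is the $\Ltwo$ gain, with bias, from $\bar V$ to the mismatch.

\begin{lem}\label{lem:init}
Under Assumption~\ref{ass:2}, if \eqref{eq:gain} holds from the zero initial state, then it holds from any $x(0)$ with $\varepsilon$ replaced by $\varepsilon+(2c\rho+1)|x(0)|/\sqrt{2c}$.
\end{lem}
\begin{pf}
Given a solution from $x(0)$, let $x'$ be the solution from zero with input $W'=W+2c(Y-Y')$. By \eqref{eq:a}, $\frac{d}{dt}|x-x'|^2\le-2c|Y-Y'|^2$. Thus $\|Y-Y'\|\le|x(0)|/\sqrt{2c}$. Apply \eqref{eq:gain} to $(W',Y')$ and use the triangle inequality.\hfill$\qed$
\end{pf}

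The next lemma reduces the condition $\theta<\pi/2$ to a compact set. Put
\[
E(\xi)=n|s|^2+\sum_i|\zeta_i|^2,\qquad E_0=4nb_0/a,
\]
and let $K=\{\xi:E(\xi)\le2E_0\}$.

\begin{lem}\label{lem:local}
Let Assumption~\ref{ass:2} hold. Suppose there is $C$ such that
\begin{equation}\label{eq:local}
\|M(\xi)\|_T^2\le C(\|\bar v\|_T^2+1)
\end{equation}
for every $T$ and every solution of \eqref{eq:blend} that lies in $K$ on $[0,T]$, whatever its initial state. Then $\theta<\pi/2$.
\end{lem}
\begin{pf}
By \eqref{eq:b}, $\dot E\le2nb_0-aE+(n/a)|\bar v|^2$. Hence
\begin{equation}\label{eq:E}
\dot E\le-\frac a2E+\frac na|\bar v|^2\qquad\text{when }E\ge E_0 .
\end{equation}
Consider a solution with $\xi(0)=0$. Call an \emph{excursion} a component of $\{t\in[0,T]:E>E_0\}$ on which $E$ exceeds $2E_0$ at some time. An excursion $I$ starts at the level $E_0$, so \eqref{eq:E} gives
\[
\int_I|\bar v|^2\ge\frac{aE_0}n,\qquad\int_IE\le\frac{2n}{a^2}\int_I|\bar v|^2 .
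\]
There are therefore $N\le C\|\bar v\|^2$ excursions. On them $|M|^2\le CE$ by \eqref{eq:c}, so they contribute at most $C\|\bar v\|^2$ to $\|M\|^2$. The rest of $[0,T]$ consists of at most $N+1$ intervals on which $\xi\in K$. Summing \eqref{eq:local} over these intervals gives $\|M\|^2\le C(\|\bar v\|^2+1)$.\hfill$\qed$
\end{pf}

\subsection{A Dichotomy for Analytic Subsystems}
A rapidly oscillating mismatch could be large while causing little disagreement. The following lemma excludes this for analytic systems.

\begin{lem}\label{lem:analytic}
Let the $F_i$ be real analytic. There is $C$ such that every solution of \eqref{eq:blend} lying in $K$ on $[0,T]$, and every $e\in H^1[0,T]$, satisfy
\[
\|M(\xi)\|_T\le C\big(\|e\|_T+\|\dot e-M(\xi)\|_T+\|\bar v\|_T+1\big).
\]
\end{lem}
\begin{pf}
Put $M_0=M$ and $M_{j+1}=DM_j\,F$. The ring of analytic germs at a point is Noetherian. Each point therefore has a neighbourhood on which $M_N=\sum_{j<N}A_jM_j$, for some $N$ and some analytic matrices $A_j$. Differentiating along $F$ gives such a relation for every larger $N$ on the same neighbourhood. By compactness, there is a single $N$ with $|M_N|\le C\sum_{j<N}|M_j|$ on $K$.

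Let $\mu_j(t)=M_j(\xi(t))$ and $\mu={\rm col}(\mu_0,\dots,\mu_{N-1})$. Then
\begin{equation}\label{eq:mu}
|\dot\mu|\le C(|\mu|+|\bar v|),\qquad|\dot\mu_j-\mu_{j+1}|\le C|\bar v|
\end{equation}
for $j<N-1$. We claim that, on an interval of length one, all functions satisfying \eqref{eq:mu} obey
\begin{equation}\label{eq:unit}
\|\mu\|\le C(\|e\|+\|\dot e-\mu_0\|+\|\bar v\|).
\end{equation}
Otherwise, by homogeneity, there is a sequence with $\|\mu\|=1$ along which the three norms on the right tend to zero. By \eqref{eq:mu}, $\mu$ is bounded in $H^1$, so a subsequence converges in $\Ltwo$ to some $\mu^*$ of norm one. As $e\to0$, we have $\dot e\to0$ in distributions, and thus $\mu_0^*=0$. But \eqref{eq:mu} gives $\mu^*_{j+1}=\dot\mu^*_j$ in distributions, so $\mu^*=0$, a contradiction.

Now square \eqref{eq:unit} and sum over the unit intervals in $[0,T]$. The remaining interval contributes at most $\max_K|M|^2$.\hfill$\qed$
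\end{pf}

\begin{thm}\label{thm:analytic}
Let Assumption~\ref{ass:2} hold and let the $F_i$ be real analytic. There are constants $C_0,\rho_0>0$, independent of the graph, with the following properties.
\begin{itemize}
\item[(a)] If $\theta<\pi/2$, every graph with $\gamma+\lambda_2\cos^2\theta>0$ satisfies
\[
\frac1{\lambda_2+C_0}\le\rho(L)\le\frac{\cos\theta}{\gamma+\lambda_2\cos^2\theta}.
\]
\item[(b)] If $\theta=\pi/2$, every graph satisfies $\rho(L)\ge\rho_0$.
\end{itemize}
\end{thm}
\begin{pf}
(a) The upper bound is \eqref{eq:main}. For the lower bound, let $Y_0$ be a unit vector with $LY_0=\lambda_2Y_0$. Start from $Y=Y_0$ and $z=0$, and hold $Y$ constant by applying $w_i=\lambda_2y_i-f_i(y_i,z_i)$. By \eqref{eq:a},
\[
|z_i|\le\frac1a\max_{|y|\le1}|g_i(y,0)|,
\]
so $|W|\le\lambda_2+C_0$ with $C_0$ independent of $L$. Use Lemma~\ref{lem:init} and let $T\to\infty$.

(b) Let $(\xi,\bar v)$ be a solution of \eqref{eq:blend} lying in $K$ on $[0,T]$. We construct a network solution whose mean output is $s$. Define $e$ by
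\begin{equation}\label{eq:e}
\dot e=M(\xi)-(L+I)e,\qquad e(0)=0 .
\end{equation}
Then $e$ has zero mean and $|e|\le\max_K|M|$. Put $y_i=s+e_i$, and solve $\dot z_i=g_i(y_i,z_i)$ with $z_i(0)=\zeta_i(0)$. By \eqref{eq:a}, the difference $d_i=z_i-\zeta_i$ satisfies
\[
d_i^T\dot d_i\le-a|d_i|^2+\ell|d_i||e_i| .
\]
Here $\ell$ is a Lipschitz constant of the $g_i$ on a compact set that does not depend on $L$. Consequently $d_i$ is bounded independently of $L$, and $\|d_i\|\le(\ell/a)\|e_i\|$.

Substitution shows that $(Y,z)$ is a network solution with $\tilde Y=e$ and input
\[
w_i=\bar v-e_i+f_i(s,\zeta_i)-f_i(y_i,z_i).
\]
Thus $\|W-\bar V\|\le\ell_1\|e\|$ for some $\ell_1>0$ that is independent of $L$, $T$ and the solution. Put $\rho_0=1/\ell_1$.

Suppose that some graph has $\rho(L)<\rho<\rho_0$. The initial state of the network solution ranges over a bounded set, so Lemma~\ref{lem:init} gives
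\[
(1-\rho\ell_1)\|e\|\le\rho\|\bar V\|+C .
\]
By \eqref{eq:e}, $\|\dot e-M(\xi)\|\le(|L|+1)\|e\|$. Lemma~\ref{lem:analytic} now yields \eqref{eq:local}, and Lemma~\ref{lem:local} gives $\theta<\pi/2$.\hfill$\qed$
\end{pf}

In particular, one graph with $\rho(L)<\rho_0$ certifies the rate $1/\lambda_2$ for all graphs of large connectivity. Intermediate rates, such as $\lambda_2^{-1/2}$, cannot occur in this class.

\subsection{An Internal Model Principle}
We now drop analyticity and consider asymptotic consensus. Let $\mathcal R$ be the chain recurrent set of $\dot\xi=F(\xi)$. It is a compact subset of $K$ by \eqref{eq:E}.

We call $\mathcal R$ \emph{hyperbolic} if it is the disjoint union of finitely many hyperbolic equilibria and a compact hyperbolic set $\Lambda$ without equilibria. This covers all systems satisfying Axiom~A and the no-cycle condition, and in particular those whose chain recurrent set consists of finitely many hyperbolic equilibria and periodic orbits.

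Far outside $K$ we may interpolate $F$ to $-\xi$, keeping $E$ decreasing. Then $F$ is globally Lipschitz, and its flow $\phi_t$ extends to the sphere with a source at infinity. We use two classical facts for hyperbolic $\mathcal R$.
\begin{itemize}
\item[(H1)] The equilibria and periodic orbits are dense in $\mathcal R$, and $\mathcal R$ is the largest invariant set in one of its neighbourhoods \citep{franke}.
\item[(H2)] There are a neighbourhood $\mathcal U$ of $\Lambda$ and $C,\delta_0>0$ with the following property \citep[Section~1.5]{pilyugin}. Suppose $\psi:\mathbb R\to\mathcal U$ satisfies
\[
|\phi_t\psi(t')-\psi(t+t')|\le\delta\le\delta_0
\]
for all $t'$ and $|t|\le1$. Then there are a point $q$ and an increasing homeomorphism $\chi$ of $\mathbb R$ such that, for all $t$,
\[
|\chi(t)-t|\le C\delta|t|,\qquad|\psi(t)-\phi_{\chi(t)}q|\le C\delta .
\]
\end{itemize}
Let $d(\xi)$ denote the distance from $\xi$ to $\mathcal R$.

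\begin{lem}\label{lem:hyp}
Let Assumption~\ref{ass:2} hold and let $\mathcal R$ be hyperbolic. There is $C$ such that $\|d(\xi)\|_T^2\le C(\|\bar v\|_T^2+1)$ for every solution of \eqref{eq:blend} lying in $K$ on $[0,T]$.
\end{lem}
\begin{pf}
\emph{Step 1.} We find $\tau\ge2$ and $\eta>0$ such that
\begin{equation}\label{eq:convex}
d(x)\le\eta\ \Longrightarrow\ d(x)\le\tfrac14\max\{d(\phi_{-\tau}x),d(\phi_\tau x)\}.
\end{equation}
Fix $\tau$ and denote the maximum by $\delta$. It tends to zero with $d(x)$, and if $\delta=0$ then $x\in\mathcal R$. In this step $C$ is independent of $\tau$, whereas the constants in $O_\tau(\cdot)$ may depend on it.

Let $x$ be sufficiently close to $\Lambda$. Put $\psi(t)=\phi_tx$ for $|t|\le\tau$. Continue $\psi$ in both directions along the orbits of points of $\Lambda$ nearest to $\phi_{\pm\tau}x$. This curve has two jumps of size at most $\delta$, so (H2) applies with error $C\delta$. The shadowing orbit stays near $\Lambda$, and hence $q\in\Lambda$ by (H1). The vector $\omega=x-q$ satisfies $|\omega|\le C\delta$, and
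\begin{align*}
\phi_{\pm\tau}x-\phi_{\chi(\pm\tau)}q={}&D\phi_{\pm\tau}(q)\,\omega\\
&+(\pm\tau-\chi(\pm\tau))F(\phi_{\pm\tau}q)+O_\tau(\delta^2).
\end{align*}
The left-hand side has norm at most $C\delta$. Write $\omega=\omega^s+\omega^u+t_0F(q)$ in the hyperbolic splitting, whose projections are uniformly bounded. Project the identity onto the unstable subspace at time $\tau$, and onto the stable subspace at time $-\tau$. With $\nu>0$ the hyperbolicity rate, this gives
\[
|\omega^s|+|\omega^u|\le Ce^{-\nu\tau}\delta+O_\tau(\delta^2).
\]
Since $|t_0|\le C\delta$, we obtain
\[
d(x)\le|x-\phi_{t_0}q|\le Ce^{-\nu\tau}\delta+O_\tau(\delta^2).
\]
If $x$ is instead close to an equilibrium $q$, then $|\phi_{\pm\tau}x-q|\le\delta$ and $|x-q|=O_\tau(\delta)$. The same linearisation, without the flow direction, gives the same estimate. Choosing $\tau$ large and then $\eta$ small proves \eqref{eq:convex}.

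\emph{Step 2.} Put $\xi_l=\xi(l\tau)$ and $d_l=d(\xi_l)$ for $0\le l\tau\le T$. Let $\nu_l$ be the $\Ltwo$ norm of $\bar v$ on $[l\tau,(l+1)\tau]\cap[0,T]$. On this interval, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
|\xi(l\tau+t)-\phi_t\xi_l|\le C\nu_l .
\end{equation}
We show that at most $C(\|\bar v\|^2+1)$ indices have $d_l>\eta$.

No point of the compact set $K_\eta=\{x\in K:d(x)\ge\eta\}$ is chain recurrent. Each such point is therefore the centre of a ball that no sufficiently fine chain of $\phi_\tau$ in $K$ visits twice. Cover $K_\eta$ by finitely many of these balls, say $N$. Then there is $\eta'>0$ such that an $\eta'$-chain in $K$ has at most $N$ terms in $K_\eta$. By \eqref{eq:gron}, at most $C\|\bar v\|^2$ steps satisfy $|\xi_{l+1}-\phi_\tau\xi_l|>\eta'$. These steps cut the sequence $(\xi_l)$ into $\eta'$-chains, which proves the count.

\emph{Step 3.} The maps $\phi_{\pm\tau}$ are Lipschitz. Thus, at each interior index with $d_l\le\eta$, \eqref{eq:convex} and \eqref{eq:gron} give
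\[
d_l\le\tfrac14(d_{l-1}+d_{l+1})+C(\nu_{l-1}+\nu_l).
\]
At the first and last indices, and at those counted in Step~2, use $d_l\le{\rm diam}\,K$. Taking $\ell_2$ norms yields
\[
\|(d_l)\|_{\ell_2}\le\tfrac12\|(d_l)\|_{\ell_2}+C(\|\bar v\|+1).
\]
Finally, \eqref{eq:gron} and the invariance of $\mathcal R$ give $d(\xi(l\tau+t))\le C(d_l+\nu_l)$ for $0\le t\le\tau$. Squaring and integrating completes the proof.\hfill$\qed$
\end{pf}

\begin{thm}\label{thm:imp}
Let Assumption~\ref{ass:2} hold, and suppose the chain recurrent set of the unforced blended dynamics is hyperbolic. The following are equivalent.
\begin{itemize}
\item[(i)] $\theta<\pi/2$.
\item[(ii)] For some Laplacian $L_0$ and some gains $k_l\to\infty$, every solution with $L=k_lL_0$ and $W=0$ satisfies $\tilde Y(t)\to0$.
\item[(iii)] $M=0$ at every equilibrium and along every periodic orbit of the unforced blended dynamics.
\end{itemize}
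In that case, on every graph with $\gamma+\lambda_2\cos^2\theta>0$, the bound \eqref{eq:main} holds and $\tilde Y(t)\to0$ for every initial state and every $W\in\Ltwo$.
\end{thm}
\begin{pf}
Assume (i), and let $\gamma+\lambda_2\cos^2\theta>0$ and $W\in\Ltwo$. Theorem~\ref{thm:io} and Lemma~\ref{lem:init} give $\tilde Y\in\Ltwo$. The network state is bounded by \eqref{eq:b}, so $\dot Y$ is the sum of a bounded signal and $W$. Thus $\tilde Y$ is uniformly continuous and tends to zero. This proves the last assertion and (ii).

Assume (ii). In the coordinates $\xi=(\bar y,z_1,\dots,z_n)$ and $e=\tilde Y$, the unforced network has the form
\[
\dot\xi=\Phi(\xi,e),\qquad k^{-1}\dot e=-L_0e+k^{-1}\Psi(\xi,e),
\]
where $\Phi(\xi,0)=F(\xi)$ and $\Psi(\xi,0)=M(\xi)$. The matrix $L_0$ is positive definite on zero-mean vectors. By the persistence theorem of \cite{fenichel}, each hyperbolic equilibrium or periodic orbit of $F$ is the limit, as $k\to\infty$, of equilibria or periodic orbits of this system. For $k=k_l$, statement (ii) forces $e\equiv0$ on them, and hence $M=0$ on them. Passing to the limit gives (iii).

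Assume (iii). By (H1), $M=0$ on $\mathcal R$, so $|M|\le Cd$ on $K$. Lemmas~\ref{lem:hyp} and~\ref{lem:local} give (i).\hfill$\qed$
\end{pf}

\begin{rem}
Hyperbolicity cannot be omitted. In each of the following two-node examples, Assumption~\ref{ass:2} holds and $\mathcal R=\{0\}$ is a non-hyperbolic equilibrium at which $M=0$.

The scalar systems $\dot y_\pm=\pm y_\pm-y_\pm^3+u_\pm$ satisfy (iii) but not (ii). For every gain, the network is a gradient system whose potential has a saddle at the origin. The origin is the only synchronous equilibrium, so the global minimiser is an equilibrium with $y_+\ne y_-$.

The planar systems $\dot y_\pm=\pm Jy_\pm-|y_\pm|^2y_\pm+u_\pm$ satisfy (ii), since all unforced solutions tend to zero. They do not satisfy (i), because the mismatch decays like $t^{-1/2}$ along nonzero free blended trajectories. By Theorem~\ref{thm:analytic}, their consensus gain is bounded away from zero however strong the coupling is.
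\end{rem}

\section{Conclusion}
For well-posed incrementally OFP subsystems, a single angle determines whether strong coupling reduces the disagreement at the rate $1/k$. When it does, $\gamma+\lambda_2\cos^2\theta>0$ is a sharp sufficient condition for a finite consensus gain on a given graph. Under Assumption~\ref{ass:2}, the condition $\theta<\pi/2$ is also necessary for an arbitrarily small consensus gain if the subsystems are analytic. If the blended chain recurrent set is hyperbolic, it is equivalent to global asymptotic consensus at large gains and can be tested on equilibria and periodic orbits. We have not determined whether the dichotomy extends to all smooth subsystems.

\end{document}
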